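# Improved tree bounds for $q$-ary LDPC codes with unity edge weights under PAM and PSK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudocodewords of LDPC codes over $\mathbb Z_q$, $q\ge3$, are studied on the AWGN channel, for $d$-left regular constraint graphs with unity edge weights and girth at least $g\ge 6$. Under $q$-PAM with the all-zero codeword sent, the tree bound $T(d,g)$ on the minimum pseudocodeword weight is raised to $(4-4/q-12/q^2)(T(d,g)-1)$. Graphs of girth six show that no factor above $4-4/q$ holds for all $d$ and $g$. Under $q$-PSK with $g=4t+2$, the weight is shown to be at least $\sin^2(\pi/q)\,[T(d,g)+(1-2/q)(d-1)^t]$ for odd $t$, and at least $1-1/(3q^2)$ times this for even $t$. At girth six the PSK bound is attained for every $q$ and infinitely many $d$. It follows that, under $q$-PSK, linear programming decoding of the $\mathbb Z_q$-code of a projective plane of order $q$ is asymptotically optimal at high signal-to-noise ratio.

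## I. Introduction

Low density parity check (LDPC) codes over integer rings are natural candidates for coded modulation, since each code symbol can be mapped directly to a signal point. The errors of their linear programming (LP) decoder are caused by pseudocodewords, which are codewords in finite covers of the constraint graph [1], [2]. On the additive white Gaussian noise (AWGN) channel, the minimum pseudocodeword weight [3] plays the part for LP decoding that the minimum Euclidean distance plays for maximum-likelihood (ML) decoding.

Kelley, Sridhara and Rosenthal [4] proved that the binary tree bound $T(d,g)$ remains valid for $q$-ary codes with unity edge weights under pulse amplitude modulation (PAM). They also defined the weight under phase shift keying (PSK), and left stronger bounding techniques as an open problem. For PSK, an inequality of Skachek and Flanagan [5], combined with the binary tree bound, gives $\sin^4(\pi/q)\,T(d,g)$, or $\frac34T(d,g)$ when $q=3$. These arguments use only the fact that a satisfied constraint cannot contain exactly one non-zero symbol. In this paper we use the arithmetic of $\mathbb Z_q$ to obtain larger bounds. At girth six, the PSK bound is best possible, and the PAM factor is within $12/q^2$ of the best possible one.

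The PSK bound has two antecedents outside the theory of pseudocodewords. At girth six it involves the quantity $2(d-(d-1)/q)$, which Bagchi and Inamdar [6] obtained, for prime $q$, as a bound on the Hamming distance of dual codes of projective geometries. For real vectors in the kernel of a zero-one matrix, Liu and Xia [7] bounded the ratio of the $\ell_1$ and $\ell_\infty$ norms by the value that our bracketed expression takes as $q\to\infty$. Our treatment of equality, and its application to LP decoding, are modelled on the binary results of Xia and Fu [8].

Section II recalls the binary tree bound. Section III proves the PAM bound and then the PSK bound, each followed by examples that limit further improvement. Section IV lists the gaps that remain.

## II. Binary LDPC codes

Throughout, $d\ge2$, $g\ge6$ is even, $b=d-1$ and $t=\lfloor (g-2)/4\rfloor$.

**Definition II.1.** The tree bound is
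$$T=T(d,g)=\begin{cases}1+d+db+\dots+db^{t-1}, & g=4t+2,\\ 1+d+db+\dots+db^{t-1}+b^t, & g=4t+4.\end{cases}$$

**Theorem II.1.** *In a $d$-left regular constraint graph of girth $g$, every non-zero binary pseudocodeword has AWGN weight at least $T(d,g)$. Equality holds only for multiples of codewords.*

Tanner [9] proved this bound for codewords, and Kelley and Sridhara [10] for pseudocodewords. The statement on equality is from [8]. Our proofs do not depend on this theorem.

## III. Non-binary LDPC codes

Let $q\ge3$, and let $G$ be a $d$-left regular constraint graph of girth at least $g$ with unity edge weights. A codeword assigns elements of $\mathbb Z_q=\{0,\dots,q-1\}$ to the variable nodes so that, for each constraint node $c$, the values on its neighborhood $N(c)$ sum to $0$ modulo $q$.

### A. Pseudocodeword weights on the AWGN channel

A codeword in a finite cover of $G$ gives a pseudocodeword $F=(f_{i,m})$, where $f_{i,m}$ is the fraction of the lifts of variable node $i$ that have value $m$. For a function $\phi$ on $\mathbb Z_q$, write $E_i[\phi]=\sum_m f_{i,m}\phi(m)$. We always assume that the codeword in the cover is non-zero.

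**Definition III.1** ([3], [4]). With $\omega=e^{2\pi\sqrt{-1}/q}$,
$$w_{\rm PAM}(F)=\frac{\big(\sum_iE_i[m^2]\big)^2}{\sum_i (E_i[m])^2},\qquad 
w_{\rm PSK}(F)=\frac{\big(\sum_iE_i[\,|\omega^m-1|^2\,]\big)^2}{4\sum_i|E_i[\omega^m-1]|^2}.$$

Both weights are measured from the all-zero codeword. For PSK this loses no generality [2], [5]. For PAM, where the symbol $m$ is sent as the real number $m$, it is part of the definition, and we make no claim about other transmitted codewords.

We call $F$ a *multiple* of a codeword $\mathbf a$ if, for some $\theta>0$, we have $f_{i,a_i}=\theta$ whenever $a_i\neq0$, and all other $f_{i,m}$ with $m\ne0$ vanish.

### B. Inequalities on the local tree

All walks below are non-backtracking. Let $y$ be a vector indexed by the variable nodes, let $(i,c)$ be an edge, and let $k\ge1$. Define $y(i,c,k)$ as the sum of $y_j$ over all walks of length $2k$ that start at $i$ along $(i,c)$, where $j$ is the last node of the walk.

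The walks of length at most $2t$ from $i$ end at distinct nodes, since two with the same end would contain a cycle of length at most $4t$. If $g=4t+4$, this stays true after adding the walks of length $2t+2$ that start along one fixed edge, since a coincidence would then give a cycle of length at most $4t+2$.

**Lemma III.1.** *Let $y,z\ge0$ satisfy $y(i,c,1)\ge z_i$ and $z(i,c,1)\ge y_i$ on every edge. Then*
$$y(i,c,k+1)\ge b\,z(i,c,k),\qquad z(i,c,k+1)\ge b\,y(i,c,k).\tag{1}$$
*If moreover $y=z$, and $\bar y_i=\frac1d\sum_{c}y(i,c,1)$, then for every $i$,*
$$\sum_jy_j\ \ge\ y_i+(T-1)\bar y_i\ \ge\ Ty_i.\tag{2}$$

*Proof.* A walk ending at $j$ extends through each of the other $b$ constraint nodes of $j$. Applying the hypothesis at these nodes gives (1).

If $y=z$, then $y(i,c,k)\ge b^{k-1}y(i,c,1)$. Add $y_i$ and these quantities for all $c$ and $1\le k\le t$. If $g=4t+4$, also add $y(i,c,t+1)$ for one $c$ with $y(i,c,1)\ge\bar y_i$. The walks involved have distinct ends, which gives the first inequality in (2). The second follows from $\bar y_i\ge y_i$. ∎

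The inequality $\sum_jy_j\ge Ty_i$ is the usual tree argument [4], [10]. For PAM we will need the middle term of (2).

### C. Tree bound under $q$-PAM

Let $\ell(m)=\min(m,q-m)$ be the Lee weight, and put
$$\beta=\frac{(q-1)^2+1}{q(q-1)},\qquad \rho=\beta+\frac1{q-1}=1+\frac{2}{q(q-1)}.$$
Note that $\beta\le1\le\rho$. We first consider a single constraint.

**Lemma III.2.** *Let $m_1,\dots,m_k\in\{1,\dots,q-1\}$ have sum divisible by $q$, and let $\Lambda_j=\sum_{u\ne j}\ell(m_u)$. Then*
$$\sum_j\Big(\beta\,\ell(m_j)+\frac{m_j^2}{\Lambda_j}\Big)\le\rho\sum_jm_j^2.$$

*Proof.* Let $e_j=\beta\ell(m_j)+m_j^2/\Lambda_j-\rho m_j^2$. If some $\Lambda_j=1$, the entries are just $1$ and $q-1$, and
$$\textstyle\sum_j e_j=2\beta-(\rho-1)\big(1+(q-1)^2\big)=0.$$

Now suppose that every $\Lambda_j\ge2$. An entry $m_j\ge2$ has $e_j\le\ell(m_j)-m_j^2/2\le0$. An entry $m_j=1$ has $e_j=1/\Lambda_j-1/(q-1)$.

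*Case: no entry exceeds $q/2$.* An entry $m_j=1$ has $\Lambda_j=\sum_um_u-1\ge q-1$. Hence every $e_j\le0$.

*Case: some entry $m_u$ exceeds $q/2$.* Then $m_u\ge2$ and $\ell(m_u)\le m_u-1$, so $e_u\le m_u-1-m_u^2/2\le-1$. If $r$ entries equal $1$, each of them has $\Lambda_j\ge r$, so together they contribute at most $1$. Hence $\sum_j e_j\le0$. ∎

**Theorem III.1.** *Every pseudocodeword $F$ of $G$ satisfies*
$$w_{\rm PAM}(F)\ge\kappa_q\,(T(d,g)-1),$$
*where*
$$\kappa_q=\frac{4q(q-1)(q^2-2q+2)}{(q^2-q+2)^2}\ \ge\ 4-\frac4q-\frac{12}{q^2}.$$

*Proof.* Let $F$ come from a codeword $(m_v)$ in a cover of degree $D$. Put
$$y_i=E_i[\ell],\qquad Y=\sum_iy_i,\qquad Q=\sum_iE_i[m^2].$$
For an edge $e=(v,\hat c)$ of the cover, let $\Lambda_e$ be the sum of $\ell(m_u)$ over $u\in N(\hat c)\setminus\{v\}$.

The Lee weight is symmetric and subadditive, so $\Lambda_e\ge\ell(m_v)$. Averaging over the lifts of an edge $(i,c)$ gives $y(i,c,1)\ge y_i$. Hence (2) applies, and $\bar y_i\le Y/(T-1)$.

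Let $\operatorname{avg}_i$ denote the average over the $dD$ edges incident with lifts of $i$. Then $\operatorname{avg}_i\Lambda_e=\bar y_i$. Reading $m_v^2/\Lambda_e$ as $0$ when $m_v=0$, the Cauchy–Schwarz inequality gives
$$(E_i[m])^2\le\bar y_i\cdot\operatorname{avg}_i\frac{m_v^2}{\Lambda_e}.$$
Therefore
$$\sum_i(E_i[m])^2\le\frac{YZ}{T-1},\qquad\text{where } Z=\frac1{dD}\sum_{e=(v,\hat c)}\frac{m_v^2}{\Lambda_e}.$$

Apply Lemma III.2 to the non-zero values at each constraint node of the cover. Summing and dividing by $dD$ yields $\beta Y+Z\le\rho Q$. Thus $4\beta YZ\le\rho^2Q^2$, and
$$w_{\rm PAM}(F)\ge\frac{4\beta}{\rho^2}(T-1)=\kappa_q(T-1).$$

Finally,
$$4-\frac4q-\kappa_q=\frac4{q^2}\cdot\frac{q(q-1)}{q^2-q+2}\cdot\frac{3q^2-4q+4}{q^2-q+2}\le\frac{12}{q^2}.\qquad∎$$

The new bound exceeds $T(d,g)$ for all $q\ge3$. For $q=3,4,8,16$, the factor $\kappa_q$ is approximately $1.88,\ 2.45,\ 3.33,\ 3.70$.

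### D. Graphs that nearly meet the $q$-PAM bound

**Theorem III.2.** *For every $q\ge3$ and every prime $d\ge q$, some $d$-left regular graph of girth six with unity edge weights has a pseudocodeword $F$ with*
$$w_{\rm PAM}(F)<\Big(4-\frac4q\Big)d+\frac{q^4}{d}.$$

*Proof.* We add variable nodes to the graph of an array code [11]. Choose $A\subseteq\mathbb F_d$ with
$$|A|=\big\lceil d(1-2/q)/(q-1)^2\big\rceil.$$
The variable nodes are the points $(j,u)\in\{0,\dots,q-1\}\times\mathbb F_d$, together with a node $\infty_a$ for each $a\in A$. For each $(a,e)\in\mathbb F_d^2$ there is a constraint node, joined to the $q$ points $(j,aj+e)$, and also to $\infty_a$ if $a\in A$.

Every variable node has degree $d$, and two variable nodes share at most one constraint. Three non-collinear points with distinct first coordinates give a six-cycle. So the girth is six.

We now build a cover of degree $q$. Give the value $q-1$ to all lifts of each $\infty_a$. For each point, give the value $1$ to one lift and $0$ to the others. The matchings above different edges can be chosen independently.

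- At a constraint with $a\notin A$, join the $q$ lifts of value $1$ to the same lift of the constraint.
- At a constraint with $a\in A$, join them to $q$ different lifts.

Every lifted constraint then has sum $0$ or $q$, so we obtain a pseudocodeword $F$.

Put $V=\sum_i(E_i[m])^2=|A|(q-1)^2+d/q$ and $\Delta=d(1-1/q)$. Then $\sum_iE_i[m^2]=V+\Delta$, and the choice of $|A|$ gives $0\le V-\Delta<(q-1)^2$. Hence
$$w_{\rm PAM}(F)=4\Delta+\frac{(V-\Delta)^2}{V}<4\Delta+\frac{(q-1)^4}{\Delta}<4\Delta+\frac{q^4}d.\qquad∎$$

Since $T(d,6)-1=d$, the largest factor that can replace $\kappa_q$ for all $d$ and $g$ lies between $4-4/q-12/q^2$ and $4-4/q$.

### E. Tree bound under $q$-PSK

Put $\lambda=1-2/q$. For $1\le m\le q-1$ define
$$\zeta(m)=\frac{\omega^m-1}{2\sin(\pi/q)},\qquad s(m)=|\zeta(m)|^2=\frac{\sin^2(\pi m/q)}{\sin^2(\pi/q)},\qquad h(m)=1-\frac{2m}q,$$
and let all three functions vanish at $0$. Write
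$$x_i=1-f_{i,0},\qquad \zeta_i=E_i[\zeta],\qquad s_i=E_i[s],\qquad h_i=E_i[h].$$
Then $s_i\ge x_i$ and $|h_i|\le\lambda x_i$, and
$$w_{\rm PSK}(F)=\sin^2(\pi/q)\,\frac{S^2}{V},\qquad S=\sum_is_i,\quad V=\sum_i|\zeta_i|^2.$$

The weight involves $\zeta$, whereas the constraints control the sawtooth function $h$. The next lemma relates the two at a single variable node.

**Lemma III.3.** *Let $u_i=x_i(2s_i-x_i)$. Then*
$$|\zeta_i|^2\le x_is_i\le u_i,\qquad (1+\lambda)|\zeta_i|^2\le u_i+h_i^2/\lambda.$$

*Proof.* The first statement follows from the Cauchy–Schwarz inequality and $s_i\ge x_i$.

Both sides of the second are homogeneous of degree two in $(f_{i,m})_{m\ne0}$, so we may assume $x_i=1$. Row $i$ of $F$ is then a distribution on $\{1,\dots,q-1\}$, and
$$u_i+\frac{h_i^2}\lambda-(1+\lambda)|\zeta_i|^2=E_i\Big[(1-\lambda)s-1+\frac{h^2}\lambda\Big]+\Big[(1+\lambda)\operatorname{Var}\zeta-\frac{\operatorname{Var}h}\lambda\Big].$$
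We show that both terms on the right are non-negative.

The function inside the expectation is non-negative at $m$ exactly when
$$s(m)-1\ge\frac{2(m-1)(q-1-m)}{q-2}.\tag{3}$$
Both sides of (3) are invariant under $m\mapsto q-m$ and vanish at $m=1$. Let $2\le m\le q/2$ and $k=q-2m+1$, so that $1\le k\le q-3$. From $m-1$ to $m$, the left side increases by $\sin(\pi k/q)/\sin(\pi/q)$ and the right side by $2k/(q-2)$. By concavity of the sine, it suffices to compare these increments at $k=q-3$, where we need
$$1+2\cos(2\pi/q)\ge\frac{2(q-3)}{q-2}.$$
This is an equality for $q=4$. For $q=5$ it reads $(1+\sqrt5)/2\ge4/3$. For $q\ge6$ the left side is at least $2$. This proves (3).

A variance is half the mean squared distance between two independent samples. For the second term it therefore suffices to show that
$$\lambda(1+\lambda)|\zeta(m)-\zeta(m')|^2\ge(h(m)-h(m'))^2$$
for distinct non-zero $m,m'$. With $k=|m-m'|\le q-2$, this says
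$$s(k)\ge\frac{2k^2}{(q-1)(q-2)}.$$
For $k=1$ the right side is at most $1=s(1)$. For $2\le k\le q-2$ we have $q\ge4$ and $s(k)\ge4\cos^2(\pi/q)\ge2$, while the right side is less than $2$. ∎

**Theorem III.3.** *Let $F$ be a pseudocodeword of $G$. For $g=4t+2$, put*
$$B=T(d,g)+\Big(1-\frac2q\Big)(d-1)^t.$$

*(a) For every $g$, $\ w_{\rm PSK}(F)\ge\sin^2(\pi/q)\,T(d,g)$.*

*(b) If $g=4t+2$ with $t$ odd, then $w_{\rm PSK}(F)\ge\sin^2(\pi/q)\,B$. Equality holds if and only if $F$ is a multiple of a codeword with exactly $B$ non-zero entries, each equal to $\pm1$.*

*(c) If $g=4t+2$ with $t$ even, then $w_{\rm PSK}(F)\ge\big(1-\frac1{3q^2}\big)\sin^2(\pi/q)\,B$.*

*Proof.* Let $[m]\in\{0,\dots,q-1\}$ denote the residue of $m$. Then
$$x_i-h_i=\tfrac2qE_i\big[[m]\big],\qquad x_i+h_i=\tfrac2qE_i\big[[-m]\big].$$
At a satisfied constraint of the cover, $\sum_{u\ne v}[m_u]\ge[-m_v]$ and $\sum_{u\ne v}[-m_u]\ge[m_v]$. Averaging over lifts shows that the pair $x+h,\ x-h$ satisfies the hypothesis of Lemma III.1. Adding the two inequalities shows that the pair $x,\ x$ does too.

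Put $W=\sum_ix_i$ and $M=\sum_ih_i$. By (2), $W\ge Tx_i$ for all $i$. Hence $V\le\sum_ix_is_i\le WS/T\le S^2/T$, which proves (a).

Now let $g=4t+2$. For $\varepsilon=\pm1$, repeated use of (1) gives
$$(x+\varepsilon h)(i,c,k)\ge b^{k-1}\big(x_i+(-1)^k\varepsilon h_i\big).\tag{4}$$
Sum over the tree of depth $2t$ rooted at $i$, including the root. Since $x+\varepsilon h\ge0$ and $1+\sum_{k=1}^t(-1)^kdb^{k-1}=(-b)^t$, we obtain
$$W+\varepsilon M\ge Tx_i+\varepsilon(-b)^th_i.\tag{5}$$
Multiply (5) by the non-negative number $\frac12\big(x_i+\varepsilon(-1)^th_i/\lambda\big)$, and sum over $i$ and $\varepsilon$. With $\|\cdot\|$ the Euclidean norm, this yields
$$W^2+(-1)^t\frac{M^2}\lambda\ \ge\ R:=T\|x\|^2+\frac{b^t}\lambda\|h\|^2.\tag{6}$$

Suppose that $W^2\ge\gamma R$ for some $0<\gamma\le1$. Then $W\ge Tx_i$, $T>b^t$ and Lemma III.3 give
$$\begin{aligned}S^2&\ge W^2+2W(S-W)\\&\ge\gamma\Big(R+2T\sum_ix_i(s_i-x_i)\Big)\\&=\gamma\sum_i\Big((T-b^t)u_i+b^t\big(u_i+h_i^2/\lambda\big)\Big)\ \ge\ \gamma BV.\end{aligned}\tag{7}$$
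It remains to find $\gamma$.

*Case: $t$ odd.* By (6) we may take $\gamma=1$, which gives the bound in (b).

Suppose that equality holds. Then every step in (7) is tight.

- The first step gives $S=W$, so all non-zero values are $\pm1$.
- The last step gives $|\zeta_i|=x_i$, so each node $i$ with $x_i>0$ takes a single non-zero value $a_i=\pm1$. Put $a_i=0$ at the other nodes.
- The second step gives $W^2=R$. So $M=0$, and (5) is tight whenever its multiplier is positive, that is, for $a_i\ne0$ and $\varepsilon=-a_i$.

Thus $x_i=W/B$ whenever $a_i\neq0$, and $\mathbf a$ has exactly $B$ non-zero entries. Tightness of (5) also forces tightness of (4) for $k=1$. After division by $2W/(qB)$, this reads
$$\sum_{j\in N(c)\setminus\{i\}}[a_ia_j]=q-1$$
for every $i$ with $a_i\ne0$ and every constraint $c$ adjacent to it. Hence $\sum_{j\in N(c)}a_j\equiv0\pmod q$, and $\mathbf a$ is a codeword. Conversely, a multiple of such a codeword has $S^2/V=B$.

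*Case: $t$ even.* The term $M^2$ in (6) now has the wrong sign, and we need a second inequality:
$$(W-|M|)^2\ge T\|x\|^2+b^t\|h\|^2.\tag{8}$$
To prove it, choose $\varepsilon$ with $\varepsilon M=-|M|$, and let $y=x+\varepsilon h$. Let $P_k$ be the sum of $y_iy_j$ over all walks of length $2k$ between variable nodes, where $i$ and $j$ are the first and last nodes. In particular $P_0=\|y\|^2$. A walk of length at most $2t$ is determined by its ends, so
$$(W-|M|)^2=\Big(\sum_iy_i\Big)^2\ge\sum_{k=0}^tP_k.$$

Grouping the walks by their first node and using (4) gives
$$P_k\ge db^{k-1}(\|x\|^2-\|h\|^2)\quad(k\text{ odd}),\qquad P_k\ge db^{k-1}\|x+\varepsilon h\|^2\quad(k\ge2\text{ even}).$$
For even $k\ge2$, grouping them instead by their second variable node $v$ gives
$$P_k=\sum_v\sum_{c\ne c'}y(v,c,1)\,y(v,c',k-1)\ge db^{k-1}\|x-\varepsilon h\|^2.$$
So for these $k$ we have $P_k\ge db^{k-1}(\|x\|^2+\|h\|^2+2|\langle x,h\rangle|)$. The cross term for $k=2$ outweighs the one in $P_0$, and summing over $k$ proves (8).

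Put $\eta=\lambda(1-\lambda)/(1+\lambda^2)$. Since $b^t\|h\|^2\le\lambda^2T\|x\|^2$, inequality (8) gives
$$R\le\frac{1+\lambda}{1+\lambda^2}\big(T\|x\|^2+b^t\|h\|^2\big)\le(1+\eta)(W-|M|)^2.$$
If $|M|\ge\eta W/2$, then $R\le(1+\eta)(1-\eta/2)^2W^2\le W^2$. Otherwise (6) gives
$$\frac R{W^2}\le1+\frac{\eta^2}{4\lambda}=1+\frac{\lambda}{q^2(1+\lambda^2)^2}\le1+\frac1{3q^2},$$
because $\lambda/(1+\lambda^2)^2\le3\sqrt3/16<1/3$. In both cases we may take $\gamma=1-1/(3q^2)$, which proves (c). ∎

Note that $B$ tends to $T(d,g+2)$ as $q$ grows. Relative to the squared distance between neighboring signal points, a large alphabet is thus worth an increase in girth from $4t+2$ to $4t+4$.

### F. Codes that meet the $q$-PSK bound

**Theorem III.4.** *For every $q\ge3$ there are infinitely many $d$ for which a $d$-left regular graph of girth six with unity edge weights attains the bound of Theorem III.3(b).*

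*Proof.* A Steiner system $S(2,q,v)$ is a family of $q$-subsets of a $v$-set that covers every pair exactly once. By Wilson's theorem [12], one exists for all sufficiently large $v\equiv1\pmod{q(q-1)}$.

Take two disjoint copies of such a system, and let their $2v$ points be the variable nodes. The constraints are the blocks of both copies, together with all pairs having one point in each copy. This graph has girth six and left degree $d=v+(v-1)/(q-1)$.

The vector equal to $1$ on one copy and $-1$ on the other is a codeword. Its number of non-zero entries is $2v=2d-2(d-1)/q=B$. ∎

The bound is also met by the codes of projective planes, whose non-binary versions were studied in [13].

**Theorem III.5.** *Let $G$ be the point-line incidence graph of a projective plane of order $q\ge3$, representing a code over $\mathbb Z_q$. Under $q$-PSK its minimum pseudocodeword weight is exactly $2q\sin^2(\pi/q)$, and only multiples of codewords attain it. As the noise variance tends to zero, the ratio of the block error probabilities of LP and ML decoding tends to $1$.*

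*Proof.* Here $d=q+1$ and $g=6$, so $B=2q$. Any two lines, equal or not, have $1$ common point modulo $q$. The difference of the indicator vectors of two distinct lines is therefore a codeword, and it has $2q$ non-zero entries, each $\pm1$. The first statement now follows from Theorem III.3(b).

For the second statement we use two known facts, with the all-zero codeword sent.

- The LP decoder minimizes a cost that is linear in $(f_{i,m})_{m\ne0}$, and agrees with the ML cost on codewords, over a polytope whose non-zero vertices are pseudocodewords [2].
- The cost of $F$ is non-positive with probability $\bar\Phi\big(\sqrt{w_{\rm PSK}(F)}/\sigma\big)$, where $\bar\Phi$ is the Gaussian tail function and $\sigma^2$ is the noise variance per dimension [5, eq. (4)].

If LP decoding fails, some non-zero vertex has non-positive cost. If that vertex has minimum weight $w_{\min}$, it is a multiple of a codeword, so ML decoding also fails almost surely. The finitely many other vertices contribute $o\big(\bar\Phi(\sqrt{w_{\min}}/\sigma)\big)$ as $\sigma\to0$.

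The ML error probability is at least $\bar\Phi(\sqrt{w_{\min}}/\sigma)$, because a codeword has weight $w_{\min}$. It is also at most the LP error probability. The ratio therefore tends to $1$. ∎

**Remark III.1.** Unity edge weights are essential. Take the vertices of the complete graph $K_{d+1}$ as variable nodes and its edges as constraints, with weights $1$ and $-1$ at each constraint. The all-one vector is then a codeword of PAM weight $T(d,6)$ and PSK weight $\sin^2(\pi/q)\,T(d,6)$.

## IV. Conclusions

For left regular graphs with unity edge weights over $\mathbb Z_q$, the best factor multiplying $T(d,g)-1$ in a $q$-PAM bound valid for all $d$ and $g$ is $4-4/q+O(q^{-2})$. Its exact value remains open. Under $q$-PSK, the tree bound for girth $4t+2$ gains the term $(1-2/q)(d-1)^t$, exactly for odd $t$ and up to an overall factor $1-1/(3q^2)$ for even $t$. We do not know whether that factor can be removed. All the extremal examples given here have girth six, and stronger bounds may hold for larger girth.
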